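\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem_no}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\C}{\mathcal{C}}
\newcommand*{\D}{\mathcal{D}}
\newcommand*{\E}{\mathcal{E}}
\newcommand*{\Hom}{\operatorname{Hom}}
\newcommand*{\Pol}{\operatorname{Pol}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\CompHaus}{\mathsf{CompHaus}}
\newcommand*{\Profinite}{\mathsf{Profinite}}
\newcommand*{\Stonean}{\mathsf{Stonean}}
\newcommand*{\Light}{\mathsf{LightProfinite}}

\title{A dichotomy for the sheaf condition of condensed mathematics}
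\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A presheaf on compact Hausdorff spaces, or on profinite spaces, is a condensed set if and only if it preserves finite products and satisfies an equalizer condition for every surjection. We study how far this class of surjections can be reduced. Each finite relational structure $D$ defines a subclass, whose fibres are solution sets of constraint problems over $D$. We prove that this subclass suffices if and only if $D$ has no cyclic polymorphism. For example, spaces of $3$-colourings of graphs suffice, whereas spaces of $2$-colourings and fibre products of finite closed covers do not. The counterexamples have very large weight. For metrizable profinite spaces, in contrast, we show that the equalizer condition for one explicit surjection implies all the others.
\end{abstract}

\maketitle

\section{Introduction}
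Condensed mathematics \cite{condensed, pyknotic} is built on sheaves for the coherent topology on the category $\CompHaus$ of compact Hausdorff spaces, or on its full subcategories $\Profinite$ and $\Stonean$ of totally disconnected and of extremally disconnected spaces. Say that a presheaf of sets $X$ \emph{descends along} a surjection $\pi\colon S\to T$ if
\[
X(T)\longrightarrow X(S)\rightrightarrows X(S\times_T S)
\]
is an equalizer. Asgeirsson, Brasca, Kuhn, Nuccio and Topaz \cite[Theorems~7.4 and~7.7]{ABKNT} derive from general categorical results, and formalize, two basic theorems. The first states that a presheaf on $\CompHaus$ or $\Profinite$ is a sheaf exactly when it preserves finite products and descends along every surjection, and that on $\Stonean$ the condition on products is enough. The second states that restriction identifies the three categories of sheaves.

The main goal of this paper is to weaken the hypothesis of the first theorem, and to find the point at which it stops being sufficient. The versions of that theorem known to us, including the abstract one in \cite[Proposition~B.5.5]{ultracategories} and the one used for light condensed sets (see \cite{solid}), quantify over all surjections or effective epimorphisms. We consider instead surjections given by a fixed finite list of local rules. A \emph{template} is a nonempty finite set $D$ with finitely many relations. A \emph{$D$-cover} of $T$ is a surjection $Y\to T$, where $Y\subseteq T\times D^V$ is cut out by requiring certain tuples of coordinates to satisfy certain relations over certain open subsets of $T$ (Definition~\ref{def:cover}). When $D$ has three elements and the single relation $\neq$, the fibres are the sets of $3$-colourings of a family of graphs. We determine exactly which templates suffice.

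The dividing line is the one found by Bulatov \cite{bulatov} and Zhuk \cite{zhuk} between polynomial-time and NP-complete constraint satisfaction problems. Neither their theorem nor any hypothesis from complexity theory is used here. The closest earlier result is due to K\'atay, T\'oth and Vidny\'anszky \cite{KTV}. Extending L\"auchli's theorem on $3$-colourings \cite{lauchli}, they show that the same line decides whether compactness for $D$ implies the ultrafilter lemma over ZF. We borrow from them the idea of averaging over $\Z/p$, for a large prime $p$, by means of a cyclic polymorphism. Their symmetry comes from a permutation model, however, and nothing of the kind is given in our setting: a continuous map is free to use a well-ordering of the variables. Indeed, the dichotomy is false for metrizable profinite spaces. Our main task is to extract a symmetry from an arbitrary finite tower of covers.

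The paper is organized as follows. In \S\ref{sec:prelim} we fix conventions and state the results that we import. In \S\ref{sec:covers} we show that, if $D$ has no cyclic polymorphism, every surjection is refined by a $D$-cover. In \S\ref{sec:cyclic} we introduce cyclic surjections and prove the central result, Theorem~\ref{thm:obstruction}: a certain quotient map by $\Z/n$ is not refined by any finite tower of them. In \S\ref{sec:light} we treat the category $\Light$ of metrizable profinite spaces. In \S\ref{sec:condensed} we deduce the following three theorems (Theorems~\ref{thm:dichotomy}, \ref{thm:one} and~\ref{thm:comparison}).

\begin{theorem_no}
Let $\C$ be $\CompHaus$ or $\Profinite$, and let $\D$ be a set of templates. Call a presheaf on $\C$ a \emph{$\D$-sheaf} if it preserves finite products and descends along the $D$-covers in $\C$ for all $D\in\D$. The following are equivalent:
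\begin{enumerate}[label=\textup{(\roman*)}]
\item The $\D$-sheaves are exactly the sheaves for the coherent topology.
\item Restriction is an equivalence from $\D$-sheaves to presheaves on $\Stonean$ preserving finite products.
\item Some $D\in\D$ has no cyclic polymorphism.
\end{enumerate}
\end{theorem_no}

Let $\N_\infty=\N\cup\{\infty\}$ be the convergent sequence, and let $N_0$ and $N_1$ be the closures of the even and of the odd numbers. Put $\Omega=\N_\infty^{\N}$, and let $\varpi\colon (N_0\sqcup N_1)^{\N}\to\Omega$ be the obvious surjection. Its source and target are Cantor spaces. Call a presheaf on $\Profinite$ \emph{$\aleph_1$-accessible} if it takes $\aleph_1$-cofiltered limits to colimits.

\begin{theorem_no}
\leavevmode
\begin{enumerate}[label=\textup{\alph*)}]
\item Let $X$ be a presheaf on $\Light$, or an $\aleph_1$-accessible presheaf on $\Profinite$. Then $X$ is a sheaf if and only if $X(\emptyset)$ is a point, $X(\Omega\sqcup\Omega)\to X(\Omega)^2$ is bijective, and $X$ descends along the single map $\varpi$.
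\item For every infinite cardinal $\mu$, there is a presheaf on $\CompHaus$ that preserves finite products and descends along all pullbacks of arbitrary products of surjections between spaces of weight at most $\mu$, but whose restriction to $\Profinite$ is not a sheaf.
\end{enumerate}
\end{theorem_no}

The last theorem is more elementary. It turns the comparison theorem into a characterization. In particular, for a precoherent source and the target $\CompHaus$, the hypothesis on preserving and reflecting effective epimorphic families in \cite[Proposition~6.15]{ABKNT} can be dropped.

\begin{theorem_no}
Let $G\colon\E\to\CompHaus$ be a functor from a precoherent category. Precomposition with $G$ defines an equivalence between the categories of sheaves for the coherent topologies if and only if $G$ is fully faithful and every nonempty compact Hausdorff space is a continuous image of some $G(E)$.
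\end{theorem_no}

The results of this paper have not been formalized.

\section{Preliminaries}\label{sec:prelim}

\subsection{Size issues}
We follow the conventions of \cite{ABKNT}, whose arXiv numbering we use. Spaces and cardinals belong to a fixed universe, with no further bound on their size. Sites are small in a larger universe, in which presheaves take their values. We assume the axiom of choice. Maps between spaces are continuous unless we say otherwise, and $h_T$ is the presheaf represented by $T$.

\subsection{Refinements}
A surjection $\rho\colon Y\to T$ \emph{refines} $\pi\colon S\to T$ if $\rho=\pi\circ g$ for some $g\colon Y\to S$. The following is standard.

\begin{lemma}\label{lem:refine}
Let $X$ be a presheaf on $\CompHaus$, $\Profinite$ or $\Light$. If every surjection is refined by one along which $X$ descends, then $X$ descends along every surjection.
\end{lemma}
\begin{proof}
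Let $\rho=\pi\circ g$ be as above, with $X$ descending along $\rho$. Since $\rho^*$ is injective, so is $\pi^*$, and this holds for every surjection $\pi$. Suppose that the two pullbacks of $x\in X(S)$ to $S\times_TS$ agree. Then those of $g^*x$ to $Y\times_TY$ agree, so $g^*x=\rho^*z$ for some $z\in X(T)$. On $S\times_TY$ we have
\[
p_1^*x=p_2^*g^*x=p_2^*\rho^*z=p_1^*\pi^*z.
\]
As $p_1$ is surjective, $x=\pi^*z$.
\end{proof}

\subsection{Polymorphisms}
\begin{definition}
Let $D$ be a template and $N$ a nonempty finite set. A map $f\colon D^N\to D$ is a \emph{polymorphism} if, for every relation $R\subseteq D^r$ of the template and all $a_1,\dots,a_r\in D^N$ with $(a_1(i),\dots,a_r(i))\in R$ for all $i\in N$, we have $(f(a_1),\dots,f(a_r))\in R$. We write $\Pol_N(D)$ for the set of these maps. A map $\alpha\colon N\to M$ induces $\alpha_*\colon\Pol_N(D)\to\Pol_M(D)$, with $(\alpha_*f)(b)=f(b\circ\alpha)$. A polymorphism $f\colon D^n\to D$ is \emph{cyclic} if $n\geq2$ and $f(x_0,\dots,x_{n-1})=f(x_1,\dots,x_{n-1},x_0)$ identically.
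\end{definition}

\begin{theorem}[Barto--Kozik, Barto--Opr\v{s}al--Pinsker]\label{thm:algebra}
Let $D$ be a template.
\begin{enumerate}[label=\textup{\alph*)}]
\item If $D$ has a cyclic polymorphism, it has one of arity $p$ for every prime $p>|D|$.
\item Otherwise, there are maps $\xi\colon\Pol_N(D)\to N$, for all nonempty finite $N$, such that $\xi(\alpha_*f)=\alpha(\xi(f))$ for all $f$ and $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a), see \cite{BK}; it is stated in this form in \cite[Theorem~2.2]{KTV}. Point b) is \cite[Theorem~1.4]{BOP}, where $\xi$ is called an h1 clone homomorphism to the clone of projections.
\end{proof}

\begin{remark}\label{rmk:examples}
The template $K_3=(\{0,1,2\},\neq)$ has no cyclic polymorphism. Indeed, a $3$-colouring of the $n$-cycle (a single edge if $n=2$) differs from its rotation in every coordinate, so a polymorphism takes different values on the two. On the other hand, the ternary majority is a cyclic polymorphism for $2$-colouring, the binary minimum is one for Horn clauses, and $x_0+\dots+x_\ell$ is one for linear equations over $\Z/\ell$.
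\end{remark}

\subsection{Homogeneous sets}
The Erd\H{o}s--Rado theorem \cite{ER} gives the following: if the $(m+1)$-element subsets of a set of cardinality greater than $\beth_{\alpha+m}$ are coloured with at most $\beth_\alpha$ colours, then some subset of cardinality greater than $\beth_\alpha$ has all its $(m+1)$-element subsets of one colour. The next lemma is the combinatorial step in Morley's omitting types theorem \cite{morley}.

\begin{lemma}\label{lem:morley}
Let $\nu$ be an infinite cardinal, and let $\gamma$ be a colouring of the finite subsets of $\lambda=\beth_{\nu^+}$ with at most $\nu$ colours. There are colours $\gamma_0,\gamma_1,\dots$ such that, for each $m$, some $m$-element set $A\subseteq\lambda$ satisfies $\gamma(B)=\gamma_{|B|}$ for all $B\subseteq A$.
\end{lemma}
\begin{proof}
We choose $\gamma_m$ recursively so that, for every $\alpha<\nu^+$, some subset of $\lambda$ of cardinality at least $\beth_\alpha$ has all its $l$-element subsets of colour $\gamma_l$, for all $l\leq m$. Take $\gamma_0=\gamma(\emptyset)$. Given $\gamma_0,\dots,\gamma_m$ and $\nu\leq\alpha<\nu^+$, apply the Erd\H{o}s--Rado theorem to such a set of cardinality at least $\beth_{\alpha+m+1}$. We get a subset of cardinality at least $\beth_\alpha$ whose $(m+1)$-element subsets have a single colour. Since $\nu^+$ is regular, one colour occurs in this way for cofinally many $\alpha$, and we call it $\gamma_{m+1}$.
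\end{proof}

\section{Covers by solution spaces}\label{sec:covers}

\begin{definition}\label{def:cover}
Let $D$ be a template, $T$ a compact Hausdorff space and $V$ a set. Suppose given an open set $U_{R,v}\subseteq T$ for every relation $R\subseteq D^r$ of $D$ and every $v=(v_1,\dots,v_r)\in V^r$. Consider the closed subspace
\[
Y=\bigl\{(t,x)\in T\times D^V : (x(v_1),\dots,x(v_r))\in R\text{ whenever }t\in U_{R,v}\bigr\}.
\]
If the projection $Y\to T$ is surjective, we call it a \emph{$D$-cover}.
\end{definition}

If $T$ is profinite, so is $Y$. For $D=\{0,1\}$ with the unary relations $\{0\}$ and $\{1\}$, the $D$-covers are the fibre products of arbitrarily many maps $Z_0\sqcup Z_1\to T$ associated with closed covers $T=Z_0\cup Z_1$.

The construction in the next proof is a version in families of the usual encoding of ultrafilters by colourings of a power of the template; compare \cite{lauchli} and \cite[\S2.4]{KTV}.

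\begin{proposition}\label{prop:hard}
If $D$ has no cyclic polymorphism, then every surjection $\pi\colon S\to T$ in $\CompHaus$ is refined by a $D$-cover.
\end{proposition}
\begin{proof}
We may assume that $T$ is nonempty and, after precomposing with a surjection, that $S$ is profinite. Let $V$ be the set of locally constant maps $S\to D$, and put
\[
U_{R,v}=\{t\in T:(v_1(s),\dots,v_r(s))\in R\text{ for all }s\in\pi^{-1}(t)\}.
\]
This set is open because $\pi$ is closed. The resulting space $Y$ contains $(\pi(s),\,v\mapsto v(s))$ for each $s\in S$, so $Y\to T$ is a $D$-cover.

Let $(t,x)\in Y$, and let $\varphi\colon S\to N$ be a finite discrete quotient. Define $x_\varphi\colon D^N\to D$ by $x_\varphi(a)=x(a\circ\varphi)$, and put $N'=\varphi(\pi^{-1}(t))$. By the definition of $Y$, for every relation $R$,
\begin{equation}\label{eq:support}
(a_1(i),\dots,a_r(i))\in R\text{ for all }i\in N'\quad\Longrightarrow\quad(x_\varphi(a_1),\dots,x_\varphi(a_r))\in R.
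\end{equation}
In particular $x_\varphi$ is a polymorphism. Take $\xi$ as in Theorem~\ref{thm:algebra}. Since $x_{\alpha\circ\varphi}=\alpha_*x_\varphi$, the elements $\xi(x_\varphi)\in N$ define a point $g(t,x)$ of $S=\varprojlim N$. Each of them depends on finitely many coordinates of $x$, so $g\colon Y\to S$ is continuous.

To see that $g(t,x)$ lies in the closed set $\pi^{-1}(t)$, it suffices to show that $\xi(x_\varphi)\in N'$ for all $\varphi$. Put $J=N\setminus N'$, choose a linear order on $D^J$, and define
\[
h\colon D^{N'\sqcup J\sqcup J}\longrightarrow D,\qquad h(b,c,c')=x_\varphi(b,\min(c,c')).
\]
By \eqref{eq:support}, $h$ is a polymorphism. It is invariant under the exchange of the two copies of $J$, so this exchange fixes $\xi(h)$, and $\xi(h)\in N'$. The fold map $\alpha\colon N'\sqcup J\sqcup J\to N$ satisfies $\alpha_*h=x_\varphi$, whence $\xi(x_\varphi)=\alpha(\xi(h))\in N'$.
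\end{proof}

\section{Cyclic surjections}\label{sec:cyclic}
Throughout this section we fix an integer $n\geq2$ and an infinite cardinal $\mu$, and all spaces are compact Hausdorff.

\subsection{Definition and examples}
Write $\Phi(Y)$ for the set of continuous functions $Y\to[0,1]$. For $F\subseteq\Phi(Y)$, write $y\sim_Fy'$ if $f(y)=f(y')$ for all $f\in F$. We use the following consequence of the Stone--Weierstrass theorem:
\begin{itemize}
\item[(SW)] If $F$ separates the points of $Y$, then each $f\in\Phi(Y)$ is constant on the classes of $\sim_{F'}$ for some countable $F'\subseteq F$.
\end{itemize}
For a map $Y\to Z$, we denote by $Y^n_Z$ its $n$-fold fibre power.

\begin{definition}\label{def:cyclic}
A surjection $\pi\colon Y\to Z$ is \emph{$(n,\mu)$-cyclic} if there is a map of sets $c\colon Y^n_Z\to Y$ over $Z$, not necessarily continuous, with the following properties:
\begin{enumerate}[label=Cyc-\arabic*), leftmargin=*]
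\item $c(y_0,\dots,y_{n-1})=c(y_1,\dots,y_{n-1},y_0)$.\label{cyc:rot}
\item For every $f\in\Phi(Y)$ there is $F\subseteq\Phi(Y)$ with $|F|\leq\mu$ such that $f(c(y))=f(c(y'))$ whenever $y_j\sim_Fy'_j$ for all $j$.\label{cyc:small}
\end{enumerate}
\end{definition}

By (SW), it is enough to check \ref{cyc:small} for $f$ in a family that separates points. By (SW) applied to $Y^n_Z$, it holds whenever $c$ is continuous.

\begin{lemma}\label{lem:examples}
The following surjections are $(n,\mu)$-cyclic:
\begin{enumerate}[label=\textup{\alph*)}]
\item identities, pullbacks of $(n,\mu)$-cyclic surjections, and disjoint unions $\pi\sqcup\pi'$ of two such;
\item $D$-covers, if $D$ has a cyclic polymorphism of arity $n$;
\item arbitrary products of surjections $\pi_i\colon S_i\to T_i$ between spaces of weight at most $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) The case of identities is clear. On $Y\times_ZZ'$, apply $c$ in the first coordinate, and check \ref{cyc:small} on functions coming from $Y$ or from $Z'$. On a disjoint union, use the two given operations; for $F$, take the two given sets of functions, extended by zero, together with the characteristic function of one summand.

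b) Apply the polymorphism in each coordinate of $D^V$. This operation is continuous and preserves each fibre of the cover.

c) Choose set-theoretic sections $s_i$ of the $\pi_i$, and let $c$ send every tuple lying over $(t_i)_i$ to $(s_i(t_i))_i$. If $f$ factors through $S_i$, take for $F$ at most $\mu$ functions separating the points of $S_i$.
\end{proof}

\subsection{Small quotients of a tower}
Consider a tower $Y_k\to\dots\to Y_0$ of $(n,\mu)$-cyclic surjections $\pi_i\colon Y_i\to Y_{i-1}$, with operations $c_i$. Given sets $F_i\subseteq\Phi(Y_i)$, let $\overline Y_i=Y_i/{\sim_{F_i}}$ be the image of $Y_i$ in $[0,1]^{F_i}$. We call $(F_0,\dots,F_k)$ a \emph{frame} if all $|F_i|\leq\mu$ and, for $1\leq i\leq k$:
\begin{enumerate}[label=\arabic*)]
\item $\pi_i$ induces a map $\overline Y_i\to\overline Y_{i-1}$, necessarily a continuous surjection;
\item the map $(Y_i)^n_{Y_{i-1}}\to(\overline Y_i)^n_{\overline Y_{i-1}}$ is surjective;
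\item $c_i$ induces a map of sets $(\overline Y_i)^n_{\overline Y_{i-1}}\to\overline Y_i$.
\end{enumerate}
By 2), the map in 3) is unique, lies over $\overline Y_{i-1}$ and satisfies \ref{cyc:rot}.

\begin{lemma}\label{lem:frame}
Any sets $F_i\subseteq\Phi(Y_i)$ of cardinality at most $\mu$ can be enlarged to a frame.
\end{lemma}
\begin{proof}
A \emph{box} in $Y_i$ is a finite intersection of sets $f^{-1}([a,b])$, with $f\in F_i$ and $a,b$ rational. In countably many rounds, each adding at most $\mu$ functions, close the sets $F_i$ under the following operations:
\begin{itemize}
\item for $f\in F_{i-1}$, add $f\circ\pi_i$ to $F_i$;
\item for $f\in F_i$, add to $F_i$ a set provided by \ref{cyc:small};
\item for boxes $B_0,\dots,B_{n-1}$ in $Y_i$ with $\bigcap_j\pi_i(B_j)=\emptyset$, add to $F_{i-1}$ a partition of unity $h_0,\dots,h_{n-1}$ such that $h_j$ vanishes on $\pi_i(B_j)$.
\end{itemize}
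The first operation gives 1), and the second gives 3) once 2) is known. For 2), let $C_0,\dots,C_{n-1}$ be classes of $\sim_{F_i}$ that are mapped into a single class $C$ of $\sim_{F_{i-1}}$. We must show that $\bigcap_j\pi_i(C_j)\neq\emptyset$. Each $C_j$ is the intersection of the downward directed family of boxes containing it, so by compactness $\pi_i(C_j)$ is the intersection of their images. If $\bigcap_j\pi_i(C_j)$ were empty, there would therefore be boxes $B_j\supseteq C_j$ with $\bigcap_j\pi_i(B_j)=\emptyset$. Each of the corresponding $h_j$ is constant on $C$ and vanishes at some point of $C$, which contradicts $\sum_jh_j=1$.
\end{proof}

\subsection{A lifting lemma}
Put $[m]=\{1,\dots,m\}$ for $m\geq0$. By a \emph{semisimplicial space} we mean a contravariant functor from the sets $[m]$ and their increasing injections to $\CompHaus$. Let $W$ be the semisimplicial space $W[m]=(\Z/n)^{[m]}$. The group $\Z/n$ acts on $W$ by adding a constant to all coordinates.

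The next lemma is a form of Ramsey's theorem. For the general relation between the Ramsey property and compatible choices of this kind, see \cite{hadek}.

\begin{lemma}\label{lem:lift}
Let $Z'\to Z$ be a levelwise surjective map of semisimplicial spaces. Every map $s\colon W\to Z$ lifts to a map $s'\colon W\to Z'$.
\end{lemma}
\begin{proof}
For $A=\{a_1<\dots<a_m\}\subseteq\N$, let $w_A\in W[m]$ be the sequence of residues of the $a_j$ modulo $n$. The fibres of $Z'$ over the points $s(w_A)$ are nonempty compact Hausdorff spaces, and they form an inverse system indexed by the finite subsets of $\N$. Choose a point $(z_A)_A$ of its limit. For $j\in\Z/n$, choose a nonprincipal ultrafilter $\mathcal U_j$ on $\N$ containing the residue class $j$, and put
\[
s'(w_1,\dots,w_m)=\lim_{a_1\to\mathcal U_{w_1}}\cdots\lim_{a_m\to\mathcal U_{w_m}}z_{\{a_1<\dots<a_m\}}.
\]
Here $a_j$ ranges over the integers of residue $w_j$ that exceed the previous variables. All the terms lie in the closed fibre over $s(w)$, hence so does $s'(w)$. A structure map of $Z'$ is continuous, so it commutes with the limits, and it sends $z_A$ to $z_B$, where $B$ is obtained by omitting some of the variables. The limits over the omitted variables are then limits of constant families. Thus $s'$ is natural.
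\end{proof}

\subsection{The obstruction}
Let $P=\Z/n\sqcup\{*\}$, on which $\Z/n$ acts by translation, fixing $*$. For a set $A$, let $Q(A)$ be the quotient of $P^A$ by the diagonal action. It is profinite, being the quotient of a profinite space by a finite group. Put
\[
\nu=2^{2^\mu},\qquad\lambda=\beth_{\nu^+},
\]
and let $q_n\colon P^\lambda\to Q(\lambda)$ be the quotient map.

\begin{theorem}\label{thm:obstruction}
No finite composite of $(n,\mu)$-cyclic surjections refines $q_n$.
\end{theorem}
\begin{proof}
Suppose that $Y_k\to\dots\to Y_0=Q(\lambda)$ is a tower as above and that $g\colon Y_k\to P^\lambda$ is a map over $Q(\lambda)$.

\emph{Step 1: small quotients.} Using Lemma~\ref{lem:frame} and recursion on $|A|$, choose a frame for each finite $A\subseteq\lambda$, containing the frames of all subsets of $A$. Denote the resulting quotients and maps by $Y_i^A$, $\pi_i^A$ and $c_i^A$. For $B\subseteq A$ there are projections $Y_i^A\to Y_i^B$. Since $P^A$ and $Q(A)$ are finite, we can also arrange that $g$ and restriction to $A$ induce maps
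\[
g^A\colon Y_k^A\longrightarrow P^A,\qquad r^A\colon Y_0^A\longrightarrow Q(A).
\]
The two resulting maps $Y_k^A\to Q(A)$ agree. Moreover, $\pi_i^A$, $c_i^A$, $g^A$ and $r^A$ commute with the projections. These identities can all be checked on the original tower, using condition 2) for the $c_i^A$.

Extension by $*$ outside $A$ gives a map $Q(A)\to Q(\lambda)$, hence a map $e^A\colon Q(A)\to Y_0^A$ with $r^A\circ e^A=\id$. By (SW), there is $\sigma(A)\subseteq\lambda$ of cardinality at most $\mu$ such that the image of $x\in P^\lambda$ in $Y_0^A$ depends only on $x|_{\sigma(A)}$. Fix an injection $\iota_A\colon\sigma(A)\to\mu$, and identify each $Y_i^A$ with a closed subspace of $[0,1]^\mu$.

\emph{Step 2: a semisimplicial tower.} Identify each $m$-element set $A\subseteq\lambda$ with $[m]$, preserving the order. Using this identification, let the colour $\gamma(A)$ consist of $m$ and the following data:
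\begin{itemize}
\item the subspaces $Y_i^A\subseteq[0,1]^\mu$ and the maps $\pi_i^A$, $c_i^A$, $g^A$, $r^A$, $e^A$;
\item for each $B\subseteq A$, the projections $Y_i^A\to Y_i^B$ and the restriction of $\iota_B$ to $\sigma(B)\cap A$.
\end{itemize}
For given $m$, this is a finite list of subsets of fixed sets of cardinality at most $2^\mu$. So there are at most $\nu$ colours. Take $\gamma_0,\gamma_1,\dots$ from Lemma~\ref{lem:morley}, and call $A$ \emph{homogeneous} if $\gamma(B)=\gamma_{|B|}$ for all $B\subseteq A$. There are homogeneous sets of every finite size, and their subsets are homogeneous.

Put $\mathcal Y_i[m]=Y_i^A$ for a homogeneous $A$ of size $m$. An increasing injection $[l]\to[m]$ selects a subset $B\subseteq A$, and hence a projection $\mathcal Y_i[m]\to\mathcal Y_i[l]$. All this is recorded in $\gamma_m$, so it does not depend on $A$. Functoriality can be checked inside a single $A$, where it is clear. We obtain a tower of semisimplicial spaces $\mathcal Y_k\to\dots\to\mathcal Y_0$, with levelwise surjective maps and with natural fibrewise operations $c_i$ satisfying \ref{cyc:rot}. We also obtain natural maps $g\colon\mathcal Y_k[m]\to P^{[m]}$ and $r\colon\mathcal Y_0[m]\to Q([m])$, and sections $e\colon Q([m])\to\mathcal Y_0[m]$ of $r$.

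\emph{Step 3: the sections are natural.} We claim that $\sigma(B)\cap A\subseteq B$ whenever $A$ is homogeneous and $B\subseteq A$. Suppose that $a\in\sigma(B)\cap A$ is not in $B$, and that $a$ is the $j$-th element of $B\cup\{a\}$. Take a homogeneous set of size $|B|+2$, let $a'$ and $a''$ be its $j$-th and $(j+1)$-th elements, and let $B'$ consist of the others. The sets $B\cup\{a\}$, $B'\cup\{a'\}$ and $B'\cup\{a''\}$ have the same colour, and in each the adjoined element is the $j$-th. Hence $a',a''\in\sigma(B')$ and
\[
\iota_{B'}(a')=\iota_B(a)=\iota_{B'}(a''),
\]
contradicting the injectivity of $\iota_{B'}$. This proves the claim.

Consequently, for $x\in P^A$, the extensions by $*$ of $x$ and of $x|_B$ agree on $\sigma(B)$. They have the same image in $Y_0^B$, which means that $e$ is natural.

\emph{Step 4: averaging.} Define $s_0\colon W\to\mathcal Y_0$ by $s_0(w)=e(\overline w)$, where $\overline w$ is the orbit of $w$. This map is natural and $\Z/n$-invariant. Given a natural invariant map $s_{i-1}\colon W\to\mathcal Y_{i-1}$, take a lift $s'\colon W\to\mathcal Y_i$ by Lemma~\ref{lem:lift}. The points $s'(w+j)$ all lie over $s_{i-1}(w)$, so we may put
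\[
s_i(w)=c_i\bigl(s'(w),s'(w+1),\dots,s'(w+n-1)\bigr).
\]
This is a natural lift of $s_{i-1}$, continuous because each $W[m]$ is finite, and invariant by \ref{cyc:rot}.

We end with a natural invariant map $u=g\circ s_k\colon W[m]\to P^{[m]}$. The orbit of $u(w)$ is $r(s_0(w))=\overline w$. By invariance, $u$ is constant on $W[1]=\Z/n$, say with value $a$. By naturality, $u(0,1)=(a,a)$. This is not in the orbit of $(0,1)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:counterexample}
Let $\mathcal A$ be the class of surjections that are $(p,\mu)$-cyclic for all but finitely many primes $p$. There are a profinite space $T$ and a subpresheaf $X\subseteq h_T$ on $\CompHaus$ such that:
\begin{enumerate}[label=\textup{\alph*)}]
\item $X$ preserves finite products and descends along every member of $\mathcal A$;
\item $X$ agrees with $h_T$ on $\Stonean$;
\item $\id_T\notin X(T)$, and the restriction of $X$ to $\Profinite$ is not a sheaf.
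\end{enumerate}
\end{proposition}
\begin{proof}
Let $q\colon S\to T$ be the product of the maps $q_p$ over all primes $p$. Let $X(U)$ consist of the maps $f\colon U\to T$ for which there is a finite composite $\tau\colon U'\to U$ of members of $\mathcal A$ such that $f\circ\tau$ lifts to $S$. By Lemma~\ref{lem:examples}, such composites are stable under pullback and, after padding with identities, under finite disjoint unions. Hence $X$ is a subpresheaf of $h_T$ that preserves finite products. If $\pi\colon Y\to U$ is in $\mathcal A$ and $f\circ\pi\in X(Y)$, then $f\in X(U)$. As $h_T$ descends along $\pi$, so does $X$. This proves a). Point b) holds because Stonean spaces are projective.

Suppose that $\id_T\in X(T)$, as witnessed by a tower of members of $\mathcal A$. There is a prime $p$ for which all steps of the tower are $(p,\mu)$-cyclic. Pull the tower back along a section of the projection from $T$ to its $p$-th factor. The result refines $q_p$, contradicting Theorem~\ref{thm:obstruction}. Finally, $q\in X(S)$ has equal pullbacks to $S\times_TS$, but its only preimage in $h_T(T)$ is $\id_T$. So $X$ does not descend along $q$, which is a surjection of profinite spaces.
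\end{proof}

\section{Light profinite spaces}\label{sec:light}
The first lemma is a topological form of the derivation of weak K\H{o}nig's lemma from countably many instances of the lesser limited principle of omniscience; see \cite{ishihara, BG}.

\begin{lemma}\label{lem:wkl}
Every surjection $\pi\colon S\to T$ in $\Light$ is refined by the pullback of $\varpi$ along a closed embedding $T\to\Omega$.
\end{lemma}
\begin{proof}
Embed $S$ in $T\times2^{\N}$ over $T$, and fix a metric on $T$. For a finite binary word $u$, let $Z_u\subseteq T$ be the image of the set of $(t,x)\in S$ such that $x$ begins with $u$. These sets are closed, $Z_\emptyset=T$, and $Z_u=Z_{u0}\cup Z_{u1}$. With the convention $d(t,\emptyset)=\infty$, put
\[
T_{u,0}=\{t:d(t,Z_{u0})\leq d(t,Z_{u1})\},\qquad T_{u,1}=\{t:d(t,Z_{u1})\leq d(t,Z_{u0})\}.
\]
These two sets form a closed cover of $T$, and $Z_u\cap T_{u,i}\subseteq Z_{ui}$. Let $Y$ be the fibre product over $T$ of the spaces $T_{u,0}\sqcup T_{u,1}$. A point of $Y$ consists of a point $t$ and bits $b(u)$ with $t\in T_{u,b(u)}$. Define $x\in2^{\N}$ recursively by $x_m=b(x_0\cdots x_{m-1})$. Then $t\in Z_{x_0\cdots x_m}$ for all $m$, so $(t,x)\in S$ because $S$ is closed. This defines a continuous map $Y\to S$ over $T$.

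For each $u$, write the disjoint open sets $T\setminus T_{u,1}$ and $T\setminus T_{u,0}$ as countable disjoint unions of clopen subsets of $T$. Send these pieces to distinct even numbers and to distinct odd numbers respectively, and send the rest of $T$ to $\infty$. We get a continuous $f_u\colon T\to\N_\infty$ with $f_u^{-1}(N_i)=T_{u,i}$. Add countably many maps $T\to\{0,1\}\subseteq\N_\infty$ that separate points. Together, all these maps define a closed embedding $T\to\Omega$. Since $N_0\sqcup N_1\to\N_\infty$ is bijective over $\{0,1\}$, the pullback of $\varpi$ along this embedding is $Y$.
\end{proof}

Descent along a map does not in general imply descent along its pullbacks. The next lemma supplies this implication in our situation. When $\pi$ is an identity, it is the classical fact that a nonempty closed subset of a light profinite space is a retract.

\begin{lemma}\label{lem:retract}
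Let $\pi\colon E\to B$ be a surjection in $\Light$, and let $T\subseteq B$ be nonempty and closed. There are retractions $r\colon B\to T$ and $\rho\colon E\to\pi^{-1}(T)$ with $\pi\circ\rho=r\circ\pi$.
\end{lemma}
\begin{proof}
Choose metrics on $E$ and $B$, and write $E_b$ for the fibre over $b$. For $b\in B$ and $t\in T$, put
\[
\delta(b,t)=\max_{x\in E_b}d(x,E_t),\qquad\varepsilon(b)=d(b,T)+\inf_{t\in T}\delta(b,t).
\]
Since $\pi$ is closed, $\delta(-,t)$ is upper semicontinuous. It vanishes at $t$, so $\varepsilon(b)\to0$ when $b$ tends to a point of $T$.

For $b\notin T$, choose $t_b\in T$ with $\delta(b,t_b)<\varepsilon(b)$. Then choose a clopen neighbourhood $U_b$ of $b$, contained in the ball of radius $d(b,T)/2$ around $b$, on which $\delta(-,t_b)<\varepsilon(b)$. Countably many of the $U_b$ cover $B\setminus T$, so this set has a partition into clopen subsets $V_j\subseteq U_{b_j}$ of $B$. On $V_j$, let $r$ be constant with value $t_{b_j}$. Every point of the profinite space $\pi^{-1}(V_j)$ is at distance less than $\varepsilon(b_j)$ from the fibre over $t_{b_j}$. Hence there is a locally constant map $\rho$ from $\pi^{-1}(V_j)$ to this fibre that moves each point by less than $\varepsilon(b_j)$. Over $T$, let $r$ and $\rho$ be the identity. Then $\pi\circ\rho=r\circ\pi$.

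The map $\rho$ is continuous outside $\pi^{-1}(T)$. Suppose that $x_l\to x$, with $\pi(x)=t\in T$ and $\pi(x_l)\in V_{j_l}$. From
\[
d(b_{j_l},t)\leq\tfrac12d(b_{j_l},t)+d(\pi(x_l),t)
\]
we get $b_{j_l}\to t$. Thus $\varepsilon(b_{j_l})\to0$ and $\rho(x_l)\to x$. So $\rho$ is continuous, and $r$ is continuous because $\pi$ is a quotient map.
\end{proof}

\section{Condensed sets}\label{sec:condensed}

\subsection{The sheaf condition}
By \cite[Proposition~6.13 and Theorem~7.4]{ABKNT}, a presheaf on $\CompHaus$, $\Profinite$ or $\Light$ is a sheaf if and only if it preserves finite products and descends along all surjections. We now reduce the second condition.

\begin{theorem}\label{thm:dichotomy}
Let $\C$ be $\CompHaus$ or $\Profinite$, and let $\D$ be a set of templates. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item The $\D$-sheaves on $\C$ are exactly the sheaves for the coherent topology.
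\item Restriction is an equivalence from $\D$-sheaves on $\C$ to presheaves on $\Stonean$ preserving finite products.
\item Some $D\in\D$ has no cyclic polymorphism.
\end{enumerate}
\end{theorem}
\begin{proof}
Every sheaf is a $\D$-sheaf, so (iii) implies (i) by Proposition~\ref{prop:hard} and Lemma~\ref{lem:refine}. That (i) implies (ii) follows from \cite[Theorems~7.4 and~7.7]{ABKNT}. Suppose that (iii) fails, and take $\mu=\aleph_0$. By Theorem~\ref{thm:algebra} and Lemma~\ref{lem:examples}, all $D$-covers with $D\in\D$ belong to the class $\mathcal A$ of Proposition~\ref{prop:counterexample}. That proposition gives a morphism $X\to h_T$ of $\D$-sheaves on $\C$ which is not an isomorphism, but which restricts to one on $\Stonean$. Hence (ii) fails.
\end{proof}

\begin{remark}
By Remark~\ref{rmk:examples}, the theorem applies to $K_3$. On $\Profinite$ this case can be made more explicit. For a set $V$, let $\mathrm{Gr}(V)$ be the profinite space of $3$-colourable graphs on $V$, and let $\mathrm{Col}(V)$ be the space of graphs on $V$ equipped with a $3$-colouring. \emph{A presheaf on $\Profinite$ preserving finite products is a sheaf if and only if it descends along the pullbacks of the maps $\mathrm{Col}(V)\to\mathrm{Gr}(V)$.}

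Indeed, it suffices to refine a given $K_3$-cover of a profinite space $T$ by such a pullback. For each pair of variables $(u,v)$ and each clopen subset $O$ of $T$ contained in $U_{\neq,(u,v)}$, add three new vertices $a,b,u'$. Put edges $ua,ub,ab,au',bu'$ over all of $T$, and the edge $u'v$ over $O$. The first five edges force $u$ and $u'$ to have the same colour. We obtain a continuous family of graphs whose colourings restrict exactly to the points of the given cover.
\end{remark}

\begin{theorem}\label{thm:one}
\leavevmode
\begin{enumerate}[label=\textup{\alph*)}]
\item Let $X$ be a presheaf on $\Light$, or an $\aleph_1$-accessible presheaf on $\Profinite$. Then $X$ is a sheaf if and only if $X(\emptyset)$ is a point, $X(\Omega\sqcup\Omega)\to X(\Omega)^2$ is bijective, and $X$ descends along $\varpi$.
\item For every infinite cardinal $\mu$, there is a presheaf on $\CompHaus$ that preserves finite products and descends along all pullbacks of arbitrary products of surjections between spaces of weight at most $\mu$, but whose restriction to $\Profinite$ is not a sheaf.
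\end{enumerate}
\end{theorem}
\begin{proof}
a) The three conditions are clearly necessary. Assume them, and consider first $\Light$. Nonempty objects $T_1,T_2$ embed in $\Omega$, so they are retracts of it. Thus $X(T_1\sqcup T_2)\to X(T_1)\times X(T_2)$ is a retract of a bijection, hence a bijection. As $X(\emptyset)$ is a point, $X$ preserves finite products.

By Lemma~\ref{lem:retract}, the restriction of $\varpi$ over a nonempty closed $T\subseteq\Omega$ is a retract of $\varpi$ in the category of arrows. Kernel pairs are functorial, and a retract of an equalizer diagram is an equalizer diagram. So $X$ descends along this restriction; for $T=\emptyset$ this is trivial. By Lemmas~\ref{lem:wkl} and~\ref{lem:refine}, $X$ descends along every surjection in $\Light$.

The passage to $\Profinite$ is as in \cite[Proposition~1.4.3]{pyknotic}. A surjection is dual to an inclusion $A\subseteq A'$ of Boolean algebras, which is the $\aleph_1$-filtered union of the inclusions $A\cap A''\subseteq A''$ for the countable subalgebras $A''\subseteq A'$. So it is an $\aleph_1$-cofiltered limit of surjections in $\Light$, compatibly with kernel pairs. Likewise $T_1\sqcup T_2$ is an $\aleph_1$-cofiltered limit of disjoint unions of light quotients of $T_1$ and $T_2$. We conclude because filtered colimits of sets commute with finite limits.

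b) Combine Lemma~\ref{lem:examples} with Proposition~\ref{prop:counterexample}.
\end{proof}

\begin{remark}
A fibre product of arbitrarily many finite closed covers is $(n,\aleph_0)$-cyclic for all $n$: in each cover, take the least of the $n$ indices. So these surjections do not suffice on $\Profinite$, by Proposition~\ref{prop:counterexample}, although they do on $\Light$. Some lower bound on the weights is therefore needed in Theorem~\ref{thm:dichotomy}. Our counterexample has weight $\beth_{\nu^+}$, with $\nu=2^{2^{\aleph_0}}$. We have not determined the least weight at which one exists.
\end{remark}

\subsection{Sites of definition}
Recall from \cite{ABKNT} that a category is \emph{precoherent} if, for every finite effective epimorphic family $(E_i\to E)$ and every $E'\to E$, there is a finite effective epimorphic family $(E'_j\to E')$ such that each composite $E'_j\to E$ factors through some $E_i\to E$. The coherent topology on such a category is subcanonical, and its covering sieves are those that contain a finite effective epimorphic family \cite[Propositions~6.8 and~6.10]{ABKNT}.

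\begin{theorem}\label{thm:comparison}
Let $G\colon\E\to\CompHaus$ be a functor from a precoherent category. Precomposition with $G$ defines an equivalence $G^*$ between the categories of sheaves for the coherent topologies if and only if $G$ is fully faithful and every nonempty compact Hausdorff space is a continuous image of some $G(E)$.
\end{theorem}
\begin{proof}
Assume the two conditions, and regard $\E$ as a full subcategory. A finite jointly surjective family $(E_i\to E)$ is effective epimorphic in $\E$. Indeed, testing against constant maps shows that a compatible family of maps out of the $E_i$ defines a function on $E$, which is continuous because $\coprod_iE_i\to E$ is a quotient map. Conversely, suppose that a finite effective epimorphic family misses a point $x\in E$. Apply precoherence to the constant map $E\to E$ with value $x$. We get an effective epimorphic family on $E$ all of whose members have empty source, so $\Hom(E,E')$ is a singleton for every $E'$ in $\E$. This is impossible, since $E$ is nonempty and some $E'$ has at least two points.

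The coherent topology on $\E$ is therefore the topology induced from $\CompHaus$. Every compact Hausdorff space is covered by objects of $\E$, the empty space by the empty family. The comparison lemma for fully faithful cover-dense functors \cite[Proposition~6.19 and Lemma~6.21]{ABKNT} shows that $G^*$ is an equivalence.

Now assume that $G^*$ is an equivalence. For every sheaf $X$ on $\CompHaus$, the canonical map $h_E\to G^*h_{G(E)}$ induces the bijection
\[
\Hom(G^*h_{G(E)},G^*X)\cong X(G(E))\cong\Hom(h_E,G^*X).
\]
As $h_E$ is a sheaf and $G^*$ is essentially surjective, this canonical map is an isomorphism. Thus $G$ is fully faithful.

Let $I$ be an infinite set. Let $X\subseteq h_{\beta I}$ consist of the maps whose image lies in a finite union of images of maps $G(E)\to\beta I$. It is a sheaf, and $G^*X=G^*h_{\beta I}$, so $X=h_{\beta I}$. Hence finitely many such images cover $\beta I$. One of them contains a subset $J\subseteq I$ with $|J|=|I|$, and therefore its closure $\beta J$. This closure is clopen, hence a retract of $\beta I$, so some $G(E)$ maps onto $\beta J\cong\beta I$. Finally, every nonempty compact Hausdorff space is a continuous image of some $\beta I$.
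\end{proof}

\end{document}
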